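# Accelerated Boosting for Label Covering at a Rate Independent of the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Dekel and Singer proved a lower bound on the decrease in the covering loss on each iteration of AdaBoost.LC. We give an algorithm with the same cost per iteration, up to a constant factor, which satisfies their bound on every iteration and also converges at an accelerated rate. With the parallel update, $O(R/\sqrt\delta+R\log(1/\varepsilon))$ iterations bring the loss below $(1+\delta)L(\mathbf u)+\varepsilon L(\mathbf 0)$, for every predictor $\mathbf u$ whose weights for each single label have norm at most $R$. This number does not depend on the number of labels, the number of examples or the covering. A general set of templates costs a factor logarithmic in its size. We show that AdaBoost.LC can need quadratically more iterations, and that our rate is optimal in a class that contains AdaBoost.LC and the standard gradient methods.

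## 1 Introduction

In multilabel categorization, the cost of a prediction often depends on which groups of labels contain a mistake. The label covering framework of Amit, Dekel and Singer [1] lets the user specify these groups and charges a logistic-type loss to each. Their algorithm, AdaBoost.LC, extends the template updates of Collins, Schapire and Singer [4] to this loss. Their main theorem bounds from below the progress of one iteration. This paper shows how to guarantee much more progress from the same kind of statistics.

The bound of [1] does not deteriorate with the number of labels $k$, because the step for each label is scaled by the weight which that label currently carries. However, it supports only a $1/T$ rate after $T$ iterations. Rates of this order, with matching lower bounds, are known for binary boosting [10, 14]. For the binary logistic loss, Axiotis and Sviridenko [2] obtain the relative guarantee $(1+\delta)L(\mathbf u)+\varepsilon L(\mathbf 0)$ with $O(\|\mathbf u\|_1^2(1/\delta+\log(1/\varepsilon)))$ fully corrective steps.

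The usual route to a $1/T^2$ rate is Nesterov's method [12], which was brought to boosting in [11, 9]. It works in a metric fixed in advance. When many labels are tied together, any one of them may come to carry most of the weight, and a fixed metric must allow for this in every label. The resulting bound involves the *sum* over labels of the squared norms of the competitor's weights. For a text collection with thousands of topics, this factor of $k$ can cancel the benefit of acceleration.

We obtain the $1/T^2$ rate with the sum replaced by the *maximum*. Smoothness alone cannot give such a result: over high-dimensional $\ell_\infty$ balls, black-box methods for smooth convex functions cannot beat $1/T$ by more than a logarithmic factor [6]. Our algorithm divides a running average of the edges by the current weight of each label. It pays for the changes in these weights by adding a small offset to the margins.

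The idea of a quadratic regularizer weighted by the dual variables and coupled with their entropy is due to Sherman [13], who used it to solve box-simplex games at rate $1/T$; see also [8]. The closest earlier work is that of Jambulapati, Jin, Sidford and Tian [7]. Their solver for regularized box-simplex games amounts to an accelerated method for a single log-sum-exp term over a box. It uses an inner iterative solver, and its bound has polylogarithmic factors in the dimensions and the accuracy. We treat arbitrary sums of such terms over products of template balls. Our steps are in closed form, our bound for the parallel update has no dimension factors, and its leading term is relative to the competitor's loss. The proof also uses Nesterov's estimate sequences, in the primal-dual form found for instance in [16]. In a fixed Euclidean norm, acceleration for losses of varying curvature is studied in [15].

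Sec. 2 sets up the problem and recalls the theorem of [1]. Sec. 3 presents the algorithm and its analysis. Sec. 4 compares it with other methods on two worst-case training sets.

## 2 Problem Setting

Vectors and arrays are written in bold face, $[k]=\{1,\dots,k\}$, and $[x]_+=\max\{x,0\}$. We are given examples $(\mathbf x_i,\mathbf y_i)$, $i\in[m]$, with $\mathbf y_i\in\{-1,1\}^k$, and base hypotheses $h_1,\dots,h_H$ with values in $[-1,1]$. A covering $\mathcal A$ assigns to each labeling a multiset of subsets of $[k]$, called cover-elements. The index $e$ runs over the cover-elements of all the examples, and $\bar n=\frac1m\sum_i|\mathcal A(\mathbf y_i)|$.

Each cover-element $e$ has one *slot* $r=(e,l)$ for every label $l$ in it, and one additional *null slot*. If $e$ belongs to example $i$, the margin of a weight array $\boldsymbol\alpha\in\mathbb R^{H\times k}$ on $r=(e,l)$ is
$$z_r(\boldsymbol\alpha)=y_i^l\sum_j\alpha(j,l)\,h_j(\mathbf x_i).$$
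Null slots have margin $0$. The covering loss of [1] is
$$L(\boldsymbol\alpha)=F(\mathbf z(\boldsymbol\alpha)),\qquad F(\mathbf z)=\frac1m\sum_e\log\sum_{r\in e}\exp(-z_r),$$
where the null slot contributes a $1$ inside each logarithm.

For vectors indexed by slots we write $\langle\mathbf q,\mathbf z\rangle=\frac1m\sum_rq_rz_r$, and we apply scalar functions coordinatewise. Let $\Delta$ be the set of vectors $\mathbf q$ that form a probability distribution on the slots of each cover-element. Let $\mathbf q[\mathbf z]\in\Delta$ be proportional to $\exp(-\mathbf z)$ within each cover-element. With $\mathrm{KL}(\mathbf q\|\mathbf q')=\langle\mathbf q,\log(\mathbf q/\mathbf q')\rangle\ge0$, every $\mathbf q\in\Delta$ satisfies
$$\ell(\mathbf z,\mathbf q):=-\langle\mathbf q,\mathbf z+\log\mathbf q\rangle=F(\mathbf z)-\mathrm{KL}(\mathbf q\,\|\,\mathbf q[\mathbf z]).\tag{1}$$

We next recall AdaBoost.LC. Let $\mathcal B\subset\mathbb R_+^H$ be a finite set of templates with $\|\mathbf b\|_1\le1$, and discard the hypotheses that no template uses. Writing $i$ for the example to which $e$ belongs, define
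$$W^\pm_{j,l}(\mathbf q)=\frac1m\sum_{e\ni l}q_{(e,l)}\,[\pm y_i^lh_j(\mathbf x_i)]_+ .$$
Thus $\langle\mathbf q,\mathbf z(\mathbf v)\rangle=(\mathbf W^+(\mathbf q)-\mathbf W^-(\mathbf q))\cdot\mathbf v$ for every array $\mathbf v$. Evaluating these scores at $\mathbf q[\mathbf z(\boldsymbol\alpha)]$, put
$$G(\boldsymbol\alpha)=\sum_l\max_{\mathbf b\in\mathcal B}\sum_jb^j\Big(\sqrt{W^+_{j,l}}-\sqrt{W^-_{j,l}}\Big)^2 .$$
For each $l$, AdaBoost.LC takes a maximizing template and adds $\frac12b^j\log(W^+_{j,l}/W^-_{j,l})$ to $\alpha(j,l)$. We call the result $\mathrm{LC}(\boldsymbol\alpha)$. This update presupposes that the scores are positive, and we assume so too. Theorem 3.1 of [1], whose proof applies to any $\boldsymbol\alpha$, states that
$$L(\boldsymbol\alpha)-L(\mathrm{LC}(\boldsymbol\alpha))\ge G(\boldsymbol\alpha).\tag{2}$$

It remains to say how a competitor is measured. A *geometry* consists of a partition of the coordinates $(j,l)$ into groups $g$, a norm on each group, a number $\nu\ge1$, and coefficients $\theta_{r,g}\ge0$ which vanish on null slots. We require
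$$\sum_g\theta_{r,g}\le1,\qquad |z_r(\mathbf v)|\le\sum_g\theta_{r,g}\|\mathbf v_g\|,\tag{3}$$
and, for all $\tau\in[0,1]$,
$$\|(1-\tau)\mathbf w_g+\tau\mathbf v_g\|^2\le(1-\tau)\|\mathbf w_g\|^2+\tau\|\mathbf v_g\|^2-\frac{\tau(1-\tau)}{\nu}\|\mathbf v_g-\mathbf w_g\|^2 .\tag{4}$$
We define
$$\|\mathbf v\|=\max_g\|\mathbf v_g\|,\qquad \rho_r(\mathbf v)=\sum_g\theta_{r,g}\|\mathbf v_g\|^2 .$$
Each $\sqrt{\rho_r}$ is a seminorm. By Eq. (3) and the Cauchy–Schwarz inequality,
$$|z_r(\mathbf v)|\le\sqrt{\rho_r(\mathbf v)}\le\|\mathbf v\|.\tag{5}$$
We use two geometries.

**The label geometry.** There is one group per label, and $\theta_{r,l}$ is $1$ if $l$ is the label of $r$ and $0$ otherwise. Let $\nu=1+\lfloor\log_2|\mathcal B|\rfloor$ and $p=\nu+1$. The norm on each group is the dual of
$$\|\mathbf s\|_*=\Big(\frac1{|\mathcal B|}\sum_{\mathbf b\in\mathcal B}|\mathbf s|_{\mathbf b}^{\,p}\Big)^{1/p},\qquad |\mathbf s|_{\mathbf b}^2=\sum_jb^j(s^j)^2 .$$
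For a single template (the parallel update, used in the experiments of [1]) we have $\nu=1$ and $\|\mathbf u\|^2=\max_l\sum_ju(j,l)^2/b^j$. For the sequential templates $\{\mathbf e_1,\dots,\mathbf e_H\}$ we have $\|\mathbf u_l\|_1\le\|\mathbf u_l\|\le2\|\mathbf u_l\|_1$.

Eq. (3) holds because $\|(h_j(\mathbf x_i))_j\|_*\le1$. For Eq. (4) we use two facts from [3]. First, for $p\ge2$ the norm of $L_p$ satisfies
$$\|a+c\|^2+\|a-c\|^2\le2\|a\|^2+2(p-1)\|c\|^2 .$$
Second, the dual of any norm with this property satisfies the reverse inequality with $1/(p-1)$ in place of $p-1$. Now $\|\mathbf s\|_*$ is a constant multiple of the $L_p$ norm of $\sum_j\sqrt{b^j}s^jX_j$, where $\mathbf b$ is uniform on $\mathcal B$ and the $X_j$ are independent standard Gaussians. Hence
$$\tau\mapsto\|\mathbf w_g+\tau(\mathbf v_g-\mathbf w_g)\|^2-\tau^2\|\mathbf v_g-\mathbf w_g\|^2/\nu$$
is midpoint convex. Being continuous, it is convex, which gives Eq. (4).

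**The coordinate geometry.** For sparse features one may follow [4] and take any positive $\mathbf b$ with $\sum_jb^j|h_j(\mathbf x_i)|\le1$ for all $i$. Each coordinate $(j,l)$ is a group with norm $|v(j,l)|/b^j$. A slot of example $i$ and label $l$ has coefficient $b^j|h_j(\mathbf x_i)|$ on $(j,l)$, and $0$ on the coordinates of other labels. Eqs. (3) and (4) hold with $\nu=1$.

The label geometry shows what Eq. (2) provides. Let $Q_l$ be $1/m$ times the total weight of the slots of label $l$. Then $W^+_{j,l}+W^-_{j,l}\le Q_l$ and $\sum_lQ_l\le\bar n$. If $L(\boldsymbol\alpha)>L(\mathbf u)$, Cauchy–Schwarz and convexity give
$$G(\boldsymbol\alpha)\ge\sum_l\frac{\|\nabla_lL(\boldsymbol\alpha)\|_*^2}{2Q_l}\ge\frac{\big(\sum_l\|\nabla_lL(\boldsymbol\alpha)\|_*\big)^2}{2\bar n}\ge\frac{(L(\boldsymbol\alpha)-L(\mathbf u))^2}{2\bar n\,\|\boldsymbol\alpha-\mathbf u\|^2}.$$
If the iterates stay within distance $R$ of $\mathbf u$, this yields an excess loss of $O(\bar nR^2/T)$. We will replace $T$ by $T^2$ and remove the proviso.

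## 3 AdaBoost.ALC

Fig. 1 gives the accelerated label covering algorithm, AdaBoost.ALC. It keeps a running average $\boldsymbol\sigma_t$ of the edges, a target $\mathbf w_t$ computed from that average, and a running average $\boldsymbol\beta_t$ of the targets. Step 1 computes the slot weights at a look-ahead point, after raising each margin by an offset quadratic in the previous target. Step 5 is a safeguard that retains Eq. (2).

---

**Input:** the examples, $\mathcal A$, $\mathcal B$, a geometry, a radius $R\ge1$, an integer $t_0\ge0$.

**Initialize:** $\boldsymbol\alpha_0=\boldsymbol\beta_0=\mathbf w_0=\boldsymbol\sigma_0=\mathbf 0$. For $t\ge0$ let
$$\eta_t=\frac{2}{80\nu R+[t-t_0]_+},\qquad\mu_t=40\nu\eta_t^2 .$$

**For** $t=1,2,\dots$

1. $\mathbf q_t=\mathbf q\big[\,\mathbf z\big((1-\eta_t)\boldsymbol\beta_{t-1}+\eta_t\mathbf w_{t-1}\big)+\mu_t\boldsymbol\rho(\mathbf w_{t-1})\,\big]$
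2. $\boldsymbol\sigma_t=(1-\eta_t)\boldsymbol\sigma_{t-1}+\eta_t\big(\mathbf W^+(\mathbf q_t)-\mathbf W^-(\mathbf q_t)\big)$
3. $\mathbf w_t=\arg\min_{\|\mathbf v\|\le R}\ \mu_t\langle\mathbf q_t,\boldsymbol\rho(\mathbf v)\rangle-\boldsymbol\sigma_t\cdot\mathbf v$
4. $\boldsymbol\beta_t=(1-\eta_t)\boldsymbol\beta_{t-1}+\eta_t\mathbf w_t$
5. $\boldsymbol\alpha_t=$ whichever of $\mathrm{LC}(\boldsymbol\alpha_{t-1})$ and $\boldsymbol\beta_t$ has the smaller loss

*Figure 1: AdaBoost.ALC*

---

Step 3 separates over the groups and has a closed form. In the label geometry, let $\mathbf s$ be the part of $\boldsymbol\sigma_t$ that belongs to label $l$, and compute $Q_l$ from $\mathbf q_t$. The target for this label is $\mathbf 0$ if $\mathbf s=\mathbf 0$, and otherwise
$$w_t(j,l)=\min\Big\{\frac{R}{\|\mathbf s\|_*},\frac1{2\mu_tQ_l}\Big\}\cdot\frac1{|\mathcal B|}\sum_{\mathbf b\in\mathcal B}\Big(\frac{|\mathbf s|_{\mathbf b}}{\|\mathbf s\|_*}\Big)^{\nu-1}b^js^j .$$
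The choice of the best template is thus replaced by a weighted mixture of templates. In the coordinate geometry, $w_t(j,l)/b^j$ equals $\sigma_t(j,l)/\big(2\mu_t(W^+_{j,l}+W^-_{j,l})\big)$ clipped to $[-R,R]$. In both cases an iteration costs a constant multiple of an iteration of AdaBoost.LC as given in [1], which also computes all the scores and scans all the templates.

The next theorem adds an accelerated guarantee to the bound of [1].

**Theorem 3.1.** *For every training set, covering, set of templates and geometry, the algorithm of Fig. 1 satisfies the following.*

*(i) On every iteration, $L(\boldsymbol\alpha_{t-1})-L(\boldsymbol\alpha_t)\ge G(\boldsymbol\alpha_{t-1})$.*

*(ii) For every $t>t_0$ and every $\mathbf u$ with $\|\mathbf u\|\le R$,*
$$L(\boldsymbol\alpha_t)-L(\mathbf u)\ \le\ \frac{165\,\nu\,\|\mathbf u\|^2}{(t-t_0)^2}\,\min\{L(\mathbf u),\bar n\}\ +\ 2\,\frac{\eta_t^2}{\eta_0^2}\,\exp\Big(-\frac{t_0}{40\nu R}\Big)L(\mathbf 0).$$

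*In particular, let $\delta,\varepsilon\in(0,1)$, $t_0=\lceil40\nu R\log(2/\varepsilon)\rceil$ and $T=t_0+\lceil14R\sqrt{\nu/\delta}\,\rceil$. Then every such $\mathbf u$ satisfies*
$$L(\boldsymbol\alpha_T)\le L(\mathbf u)+\delta\min\{L(\mathbf u),\bar n\}+\varepsilon L(\mathbf 0).$$

*Proof.* Part (i) follows from Step 5 and Eq. (2). Step 5 also gives $L(\boldsymbol\alpha_t)\le L(\boldsymbol\beta_t)$, so it suffices to prove part (ii) for $\boldsymbol\beta_t$.

We use the following properties of the step sizes:
$$\eta_t\le\eta_{t-1}\le\frac1{40\nu R},\qquad \mu_tR\le\eta_t,\qquad(1-\eta_t)\eta_{t-1}^2\le\eta_t^2 .\tag{6}$$
The first two are immediate, as is the third when $t\le t_0$. For $t>t_0$, write $\eta_t=2/x$ and $\eta_{t-1}=2/(x-1)$. The third property then reads $x(x-2)\le(x-1)^2$.

Define affine functions of $\mathbf v$ by
$$\Lambda_0(\mathbf v)=L(\mathbf 0),\qquad\Lambda_t(\mathbf v)=(1-\eta_t)\Lambda_{t-1}(\mathbf v)+\eta_t\,\ell(\mathbf z(\mathbf v),\mathbf q_t).$$
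By Step 2, $\Lambda_t(\mathbf v)=\Lambda_t(\mathbf 0)-\boldsymbol\sigma_t\cdot\mathbf v$. Let $\Gamma_t=\prod_{s=1}^t(1-\eta_s)$. Eq. (1) gives $\ell(\mathbf z(\mathbf v),\mathbf q_s)\le L(\mathbf v)$ for all $s$, and so
$$\Lambda_t(\mathbf v)\le(1-\Gamma_t)L(\mathbf v)+\Gamma_tL(\mathbf 0).\tag{7}$$

Our potential is
$$\Phi_t(\mathbf v,\mathbf q)=\Lambda_t(\mathbf v)-\ell\big(\mathbf z(\boldsymbol\beta_t)+\mu_t\boldsymbol\rho(\mathbf v),\mathbf q\big)=\Lambda_t(\mathbf v)-\ell(\mathbf z(\boldsymbol\beta_t),\mathbf q)+\mu_t\langle\mathbf q,\boldsymbol\rho(\mathbf v)\rangle .$$
We prove by induction on $t$ that
$$\Phi_t(\mathbf v,\mathbf q)\ge20\eta_t^2\,\langle\mathbf q,\boldsymbol\rho(\mathbf v-\mathbf w_t)\rangle\qquad\text{for all }\|\mathbf v\|\le R\text{ and all }\mathbf q\in\Delta .\tag{8}$$
For $t=0$, Eq. (1) gives $\Phi_0(\mathbf v,\mathbf q)\ge\mu_0\langle\mathbf q,\boldsymbol\rho(\mathbf v)\rangle$. This suffices because $\mathbf w_0=\mathbf 0$.

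Now let $t\ge1$ and fix $\mathbf v$ and $\mathbf q$. Abbreviate $\eta=\eta_t$, $\mu=\mu_t$, and
$$a_r=\sqrt{\rho_r(\mathbf w_t-\mathbf w_{t-1})},\qquad c_r=\sqrt{\rho_r(\mathbf v-\mathbf w_t)} .$$
By Eq. (5), both $a_r$ and $c_r$ are at most $2R$. We bound $\Phi_t$ first at $(\mathbf w_t,\mathbf q_t)$, then at $(\mathbf v,\mathbf q_t)$, and finally at $(\mathbf v,\mathbf q)$.

The function $\ell$ is affine in its first argument, so Step 4 gives
$$\ell(\mathbf z(\boldsymbol\beta_t),\mathbf q_t)=(1-\eta)\,\ell(\mathbf z(\boldsymbol\beta_{t-1}),\mathbf q_t)+\eta\,\ell(\mathbf z(\mathbf w_t),\mathbf q_t).$$
The last term cancels the new term of $\Lambda_t(\mathbf w_t)$. Hence
$$\Phi_t(\mathbf w_t,\mathbf q_t)=(1-\eta)\Phi_{t-1}(\mathbf w_t,\mathbf q_t)+\big(\mu-(1-\eta)\mu_{t-1}\big)\langle\mathbf q_t,\boldsymbol\rho(\mathbf w_t)\rangle .$$
The second summand is nonnegative by Eq. (6). To the first we apply the induction hypothesis at $(\mathbf w_t,\mathbf q_t)$. Since $1-\eta\ge0.9$ and $\eta_{t-1}\ge\eta$, we obtain
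$$\Phi_t(\mathbf w_t,\mathbf q_t)\ge18\eta^2\langle\mathbf q_t,\mathbf a^2\rangle .\tag{9}$$

Next, $\Phi_t(\cdot,\mathbf q_t)$ differs by a constant from the objective of Step 3, so $\mathbf w_t$ minimizes it over the ball of radius $R$. Comparing $\mathbf w_t$ with $(1-\tau)\mathbf w_t+\tau\mathbf v$ and using Eq. (4) in each group gives
$$\Phi_t(\mathbf w_t,\mathbf q_t)\le(1-\tau)\Phi_t(\mathbf w_t,\mathbf q_t)+\tau\Phi_t(\mathbf v,\mathbf q_t)-\tau(1-\tau)\frac\mu\nu\langle\mathbf q_t,\mathbf c^2\rangle .$$
We rearrange, divide by $\tau$ and let $\tau\to0$. As $\mu/\nu=40\eta^2$, the result is
$$\Phi_t(\mathbf v,\mathbf q_t)\ge\Phi_t(\mathbf w_t,\mathbf q_t)+40\eta^2\langle\mathbf q_t,\mathbf c^2\rangle .\tag{10}$$

It remains to replace $\mathbf q_t$ by $\mathbf q$. Let $\hat{\mathbf z}$ be the vector inside the brackets in Step 1, so that $\mathbf q_t=\mathbf q[\hat{\mathbf z}]$. Then $\mathbf z(\boldsymbol\beta_t)+\mu\boldsymbol\rho(\mathbf v)=\hat{\mathbf z}+\boldsymbol\xi$, where
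$$\boldsymbol\xi=\eta\,\mathbf z(\mathbf w_t-\mathbf w_{t-1})+\mu\big(\boldsymbol\rho(\mathbf v)-\boldsymbol\rho(\mathbf w_{t-1})\big).$$
By Eq. (1), $-\ell(\hat{\mathbf z}+\boldsymbol\xi,\mathbf q)=-F(\hat{\mathbf z})+\mathrm{KL}(\mathbf q\|\mathbf q_t)+\langle\mathbf q,\boldsymbol\xi\rangle$. Therefore
$$\Phi_t(\mathbf v,\mathbf q)=\Phi_t(\mathbf v,\mathbf q_t)+\mathrm{KL}(\mathbf q\|\mathbf q_t)+\langle\mathbf q-\mathbf q_t,\boldsymbol\xi\rangle .$$
Put $\boldsymbol\varphi=\boldsymbol\xi-20\eta^2\mathbf c^2$. Substituting Eqs. (9) and (10) gives
$$\Phi_t(\mathbf v,\mathbf q)\ge20\eta^2\langle\mathbf q,\mathbf c^2\rangle+\eta^2\langle\mathbf q_t,18\mathbf a^2+20\mathbf c^2\rangle+\mathrm{KL}(\mathbf q\|\mathbf q_t)+\langle\mathbf q-\mathbf q_t,\boldsymbol\varphi\rangle .\tag{11}$$

We now bound $\boldsymbol\varphi$. Since $\sqrt{\rho_r}$ is a seminorm which is at most $R$ on the ball,
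$$|\rho_r(\mathbf v)-\rho_r(\mathbf w_{t-1})|\le2R(a_r+c_r).$$
Eqs. (5) and (6) then give $|\xi_r|\le3\eta a_r+2\eta c_r$. Also $20\eta^2c_r^2\le40\eta^2Rc_r\le\eta c_r$. Thus
$$|\varphi_r|\le3\eta(a_r+c_r)\le12\eta R<1,\qquad\varphi_r^2\le18\eta^2(a_r^2+c_r^2).$$

In each slot, apply $x\log(x/x')\ge x-x'$ with $x=q_r$ and $x'=q_{t,r}\exp(-\varphi_r)$. The vectors $\mathbf q$ and $\mathbf q_t$ have the same total mass, and $\exp(-\varphi)\le1-\varphi+\varphi^2$ for $|\varphi|\le1$. Consequently
$$\mathrm{KL}(\mathbf q\|\mathbf q_t)+\langle\mathbf q-\mathbf q_t,\boldsymbol\varphi\rangle\ge\langle\mathbf q_t,\mathbf 1-\exp(-\boldsymbol\varphi)-\boldsymbol\varphi\rangle\ge-18\eta^2\langle\mathbf q_t,\mathbf a^2+\mathbf c^2\rangle .$$
Inserting this in Eq. (11) proves Eq. (8).

In particular, $\Phi_t(\mathbf u,\mathbf q)\ge0$ for every $\mathbf q\in\Delta$. We choose $\mathbf q$ so that the divergence in Eq. (1) vanishes, and use Eq. (7), to get
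$$F\big(\mathbf z(\boldsymbol\beta_t)+\mu_t\boldsymbol\rho(\mathbf u)\big)\le L(\mathbf u)+\Gamma_tL(\mathbf 0).\tag{12}$$
The offsets on the left vanish on null slots and are otherwise at most $\lambda=\mu_t\|\mathbf u\|^2\le1/40$. For $x\ge0$,
$$\log(1+\exp(-\lambda)x)\ge\max\{\exp(-\lambda)\log(1+x),\ \log(1+x)-\lambda\}.$$
So the left side of Eq. (12) is at least $\max\{\exp(-\lambda)L(\boldsymbol\beta_t),\,L(\boldsymbol\beta_t)-\lambda\bar n\}$. Since $\exp(\lambda)\le1+1.03\lambda\le2$, we conclude that
$$L(\boldsymbol\beta_t)-L(\mathbf u)\le1.03\,\lambda\min\{L(\mathbf u),\bar n\}+2\Gamma_tL(\mathbf 0).$$

Finally, $\eta_t\le2/(t-t_0)$ gives $\lambda\le160\nu\|\mathbf u\|^2/(t-t_0)^2$, and the last part of Eq. (6) gives $\Gamma_t\le\exp(-\eta_0t_0)\,\eta_t^2/\eta_0^2$. This proves part (ii). The last claim of the theorem follows by substitution. □

The leading term of the bound involves $\|\mathbf u\|$ but not $R$, so the norm of the competitor need not be known. Given an even budget $T\ge80\nu\log(2/\varepsilon)$, take $t_0=T/2$ and $R=T/(80\nu\log(2/\varepsilon))$. Then, simultaneously for all $\|\mathbf u\|\le R$,
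$$L(\boldsymbol\alpha_T)\le\Big(1+\frac{660\,\nu\|\mathbf u\|^2}{T^2}\Big)L(\mathbf u)+\varepsilon L(\mathbf 0).$$

With sequential templates, Step 3 needs the scores of all the hypotheses and produces dense weights. The theorem therefore does not apply when the hypotheses are accessible only through a weak learner that returns the best one. Sparsity of the output can be restored by Maurey's sampling argument. Each label's part of $\boldsymbol\beta_T$ has $\ell_1$ norm at most $R$. Replace it by the unbiased average of $K$ signed and scaled hypotheses, drawn independently in proportion to their absolute weights. By Hoeffding's lemma, the expectation of each $\exp(-z_r)$ grows by a factor of at most $\exp(R^2/2K)$. By concavity of the logarithm, so does the expected loss. Hence $\lceil R^2/\delta\rceil$ hypotheses per label suffice, at the price of another factor $1+\delta$.

The analysis of Steps 1–4 uses only Eqs. (3) and (4) and the linearity of the margins. It therefore also covers multiclass logistic regression and the label ranking loss of [5], in which a margin is the difference between the scores of two labels. One doubles the label norms, puts $\theta=1/2$ on each of the two labels, and reads $\mathbf W^+-\mathbf W^-$ as the gradient of $\mathbf v\mapsto\langle\mathbf q_t,\mathbf z(\mathbf v)\rangle$. The resulting iteration count is again independent of $k$.

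## 4 Worst-Case Examples

We report no experiments. Instead we analyze two training sets. The first shows that AdaBoost.LC itself does not satisfy Theorem 3.1(ii), and the second shows that the rate in the theorem is tight. Both use one base hypothesis $h\equiv1$ and the template $b=1$, so that $\nu=1$ and $\|\mathbf u\|=\max_l|u_l|$.

**Comparison with AdaBoost.LC.** Fix an integer $M\ge2$ and let $k=11M$. Take $M+1$ examples with all labels positive and $M-1$ with all labels negative. Tie all the labels into one cover-element, so that $\bar n=1$. By symmetry, the iterates of AdaBoost.LC have the form $x\mathbf 1$, and
$$L(x\mathbf 1)=\frac{M+1}{2M}\log(1+k\exp(-x))+\frac{M-1}{2M}\log(1+k\exp(x)).$$
This function is convex, and its derivative at $0$ lies in $(-1/M,0)$. The loss never increases, so the iterates have $x\ge0$, and there $L(x\mathbf 1)\ge L(\mathbf 0)-x/M$. The step taken from $x\ge0$ is
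$$\frac12\log\Big(\frac{M+1}{M-1}\cdot\frac{k+\exp(-x)}{k+\exp(x)}\Big)\le\frac2M .$$
On the other hand,
$$L(\mathbf 1)\le\log k-\frac1M+\frac{\exp(1)}k\le L(\mathbf 0)-\frac3{4M}.$$
For $t\le M/4$ we have $x\le1/2$, so the loss of AdaBoost.LC still exceeds $L(\mathbf 1)$ by at least $1/(4M)$.

Now apply Theorem 3.1 with $R=1$, $\delta=1/(10M)$ and $\varepsilon=\delta/\log(k+1)$. AdaBoost.ALC comes within $1/(5M)$ of $L(\mathbf 1)$ in $O(\sqrt M)$ iterations. The standard bound for Nesterov's method gives no speed-up here. The Euclidean smoothness constant is of order one and $\|\mathbf 1\|_2^2=11M$, so that bound requires order $M$ iterations.

**Optimality of the rate.** A *pass* is a computation of $\mathbf W^\pm(\mathbf q)$ for some $\mathbf q\in\Delta$. A label is *active* once it has a nonzero entry in some weight array formed by the algorithm. We call an algorithm *local* if it satisfies three conditions:

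- It starts with no active label.
- In each pass, $\mathbf q$ is uniform on every cover-element that contains no active label.
- It activates a label $l$ only after a pass in which $W^+_{j,l}\ne W^-_{j,l}$ for some $j$.

AdaBoost.LC is local, and so is AdaBoost.ALC, which makes two passes per iteration. Gradient methods started at zero are also local, with any momentum, line search or diagonal preconditioning. The following construction adapts the chain argument of [12] to label covering.

**Theorem 4.1.** *For all integers $T\ge1$ and $M\ge2$ there are a training set, a covering and a competitor $\mathbf u$ with $4T/M\le\|\mathbf u\|\le4.4\,T/M$, such that the output $\boldsymbol\alpha$ of any local algorithm after $T$ passes satisfies*
$$L(\boldsymbol\alpha)-L(\mathbf u)\ge\frac{\bar n\,\|\mathbf u\|^2}{200\,T^2}.$$

*Proof.* Split the labels into bundles $I_0,\dots,I_{4T}$ of a common size $K$, to be chosen below. There are two examples, one with all labels positive and one with all labels negative. Each has $M$ copies of the cover-element $I_{c-1}\cup I_c$ for every $c\in[4T]$. In addition, the positive example has one copy of $I_0$, and the negative example has one copy of $I_{4T}$. Thus $\bar n=4MT+1\le5MT$.

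Suppose that $0<c<4T$ and that $I_{c-1}\cup I_c\cup I_{c+1}$ contains no active label. Then the two examples put equal weight on each label of $I_c$, so $W^+=W^-$ for these labels. By induction, after $t$ passes only bundles with $c<t$ or $c>4T-t$ can contain active labels. Hence $\boldsymbol\alpha$ vanishes on $I_T,\dots,I_{3T}$.

By convexity and symmetry, averaging the weights within each bundle does not increase the loss. We may therefore assume that $\boldsymbol\alpha$ takes a single value $x_c$ on $I_c$. Let $\tilde L\le L$ be the loss with the null slots removed. The identity
$$(\exp(x)+\exp(x'))(\exp(-x)+\exp(-x'))=4\cosh^2\frac{x-x'}2$$
gives
$$\tilde L(\boldsymbol\alpha)=C+\sum_{c=1}^{4T}\psi(x_{c-1}-x_c),\qquad\psi(\zeta)=M\log\cosh\frac\zeta2-\frac\zeta2,$$
where $C$ does not depend on $\boldsymbol\alpha$.

The function $\psi$ is minimized at $\zeta^*=2\,\mathrm{artanh}(1/M)\in[2/M,\,2.2/M]$. Since $\log\cosh x\le x^2/2$, we have $\psi(\zeta^*)\le\psi(2/M)\le-1/(2M)$. Let $\mathbf u$ take the value $(2T-c)\zeta^*$ on $I_c$, so that $\|\mathbf u\|=2T\zeta^*$. It minimizes every term of the sum. For $\boldsymbol\alpha$, at least $2T$ of the terms equal $\psi(0)=0$. Therefore
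$$L(\boldsymbol\alpha)\ge\tilde L(\boldsymbol\alpha)\ge\tilde L(\mathbf u)+T/M .$$

Choose $K=\lceil10M^2\exp(\|\mathbf u\|)\rceil$. Then $L(\mathbf u)-\tilde L(\mathbf u)\le\bar n\exp(\|\mathbf u\|)/K\le T/(2M)$, and so $L(\boldsymbol\alpha)-L(\mathbf u)\ge T/(2M)$. The theorem follows because $\bar n\|\mathbf u\|^2/T^2\le100\,T/M$. □

For $M=T$ the competitor has norm at most $4.4$ and $k=O(T^3)$. With $R=5$ and $t_0=\lfloor T/2\rfloor$, the second term of Theorem 3.1(ii) is then exponentially small in $T$, and the two theorems match up to a constant factor. Thus, for the parallel update, $\bar n\|\mathbf u\|^2/T^2$ is the best rate that a local algorithm can guarantee independently of the number of labels. AdaBoost.ALC attains it while keeping the per-iteration bound of AdaBoost.LC.
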